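# Bilateral Trade in Lane Shares Is Nearly Optimal in the Plane with a Subsidy Independent of the Number of Lanes

Claude

*Autonomous unpublished manuscript*

Truckload carriers can lower their costs by exchanging lanes, but a sequence of small, individually profitable exchanges may stop far from the centralized optimum. We determine how much outside money is needed to prevent this. Consider $K$ risk-neutral carriers and $n$ exchangeable lanes in a planar region of diameter 1, where an empty move costs at most its length. The lanes and cost structures are otherwise arbitrary. We give a mechanism in which two carriers at a time trade a probability share of one lane. For every $\varepsilon\in(0,1]$ and all sufficiently large $n$, each stable outcome has expected cost within $6\varepsilon n$ of the optimum. The total subsidy is $O(K^2\varepsilon^{-1}\log^2(2/\varepsilon))$, which does not depend on $n$. A subsidy of order $1/\varepsilon$ is necessary for voluntary single-lane trading, even with two fully informed carriers. With a larger subsidy the loss falls to $O(K\sqrt{n\log n})$, whereas a loss of $o(\sqrt n)$ is NP-hard to guarantee for two carriers with identical Euclidean costs.

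**Key words:** carrier collaboration, lane exchanges, lane covering problem, subsidies, probability shares.

---

## 1. Introduction

What a truckload carrier pays to serve a lane depends on its other lanes, because they determine how far its trucks travel empty. Carriers can therefore save money by reassigning lanes among themselves. A central planner could find the best reassignment, but competitors are reluctant to hand over their networks and costs.

Özener, Ergun, and Savelsbergh (2011) proposed bilateral exchanges of individual lanes as a substitute for the planner. In their experiments with two carriers, such exchanges realized 90–96% of the possible savings when the carriers shared their networks and costs, and 26–47% when they did not. Their study leaves open whether any mechanism of this kind is reliable on all networks. Lanes are complements, so a large reassignment can be very profitable while each small part of it loses money.

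We show that this obstacle has a bounded price. Take $K$ risk-neutral carriers and $n$ exchangeable lanes in a planar region of diameter 1, and suppose that an empty move costs at most its length. Divide each lane into equal *tickets*, one of which will be drawn to decide who hauls the load. A sponsor pays each carrier a bonus proportional to $1,\frac12,\frac13,\dots$ for its first few tickets in each lane. The carriers then trade single tickets with side payments, in any order, until no trade gains more than a small threshold. The sponsor needs no cost data beyond the monetary unit, and each carrier evaluates offers from its own data.

Our main result, Theorem 3, applies when $n\ge 32K^2\varepsilon^{-2}\ln(12/\varepsilon)$. It states that every run of this mechanism ends with expected cost within $6\varepsilon n$ of the optimum and leaves no carrier worse off in expectation. The subsidy is

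$$O\!\left(K^2\,\varepsilon^{-1}\log^2(2/\varepsilon)\right)$$

*in total*. It does not grow with the number of lanes or locations. No assumption is made on the balance of the networks, their overlap, the lanes that carriers must keep, or the initial assignment.

Two lower bounds show that little can be improved for a fixed number of carriers.

- Any voluntary process that changes one lane at a time and has this guarantee needs a subsidy of $\Omega(1/\varepsilon)$. This holds even for two carriers with identical costs and full information. Without a subsidy, a single step may have to involve $\Omega(1/\varepsilon^2)$ lanes (Theorem 2).
- With $\varepsilon$ tuned to $n$, the mechanism loses $O(K\sqrt{n\log n})$ (Corollary 1). Unless P = NP, every polynomial-time central planner loses $\Omega(\sqrt n)$ on some two-carrier instances (Theorem 1).

We also give two variants without a subsidy. If the carriers commit to raffling off a bounded expected number of lanes, then transfers of whole lanes are nearly optimal (Theorem 4). Under the same commitment, two carriers who barter shares without side payments can be stable only near the Pareto frontier (Theorem 5).

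All guarantees are additive and concern expected costs, and the constants are not tuned for small instances. We assume that sufficiently profitable trades are eventually found and accepted. We do not address strategic misreporting.

Section 2 gives an example, and Section 3 discusses earlier work. Section 4 defines the centralized problem and gives its complexity for two carriers. Section 5 contains the subsidy lower bound and the mechanisms. The two lower bounds share a construction, which is in the appendix.

## 2. Shares of Lanes - An Example

Two cities are one unit apart. Carrier B has $M$ lanes in each direction and pays 1 per loaded trip. Carrier A has no lanes and would pay 0.9. For both, an empty trip costs three quarters of a loaded one.

Giving every lane to A saves $0.2M$. Giving A a single lane saves B only 0.25, since B's truck must still make the trip, and it costs A 1.575. No side payment makes this transfer acceptable.

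Now let A haul each lane independently with probability $p$, and put $t=2Mp$. Loaded costs fall by $0.1t$ in expectation. Each carrier must reposition as many trucks as the difference between A's eastbound and westbound loads, and this number has mean at most $\sqrt t$. The expected total cost therefore changes by at most

$$1.425\sqrt t-0.1t<5.1 .$$

As $p$ rises from 0 to 1, the carriers never lose more than 5.1 together, however large $M$ is. In this example we knew which way to move. A mechanism has to work without that knowledge, for many carriers, and on any network.

## 3. Literature Review

The relevant work concerns carrier collaboration, decentralized reallocation, and smoothing.

Ergun et al. (2007) introduce the lane covering problem and solve it in polynomial time for one carrier. Özener et al. (2011), the closest work to ours, introduce the multi-carrier problem and bound its integrality gap by a factor of 2. They prove NP-hardness by a reduction that uses one carrier, with its own costs, for each Boolean variable. They evaluate their exchange mechanisms computationally.

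Clifton et al. (2008) identify load swaps by a secure protocol. Xu et al. (2017) design truthful, asymptotically efficient double auctions for subcontracting lanes. Séjourné et al. (2018) study the rebalancing cost of splitting demand randomly between fleets. Gansterer and Hartl (2018) survey the area. We know of no earlier guarantee of near-optimality for single-lane exchange on worst-case networks.

For general task allocation, Sandholm (1998) and Endriss et al. (2006) show that individually rational deals reach an optimum if deals of any size are allowed, and that arbitrarily complex deals can be necessary. Single-item deals suffice for additive utilities. Feldman (1973) gives conditions under which pairwise optimality implies Pareto optimality for divisible goods and smooth preferences. Lane covering costs are neither additive nor smooth. Starr (1969) shows that nonconvexities matter little for the existence of approximate equilibria in large markets. The example above shows that they can still block all single-lane trades.

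Trade in probability shares goes back to Hylland and Zeckhauser (1979). Brustle et al. (2020) obtain subsidies independent of the number of items for a different goal, envy-freeness with additive valuations. The subsidies associated with Myerson and Satterthwaite (1983) pay for private information, whereas ours is needed even under full information.

Our analysis borrows four ideas. Feige et al. (2011) use local search on a randomly perturbed objective. Abernethy et al. (2014) bound the curvature of a smoothed convex function through the correlation between its gradient and the noise. The planar estimate in Lemma 1 adapts the Fourier proof by Bobkov and Ledoux (2021) of the matching theorem of Ajtai et al. (1984). Finally, the harmonic bonus is a discrete form of the logarithmic barrier used in bandit learning (Foster et al. 2016).

## 4. The Multi-Carrier Lane Covering Problem

There are $K\ge2$ carriers, a set $V$ of $N$ locations, and a set $L$ of $n$ exchangeable lanes. A lane $e$ is one truckload from $o(e)$ to $d(e)$, and parallel lanes are allowed. Each carrier may also have any number of *private* lanes, which it must serve itself.

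Carrier $k$ pays $c^k_{uv}=c^k_{vu}\ge0$ to travel loaded from $u$ to $v$. It pays $\theta^kc^k_{uv}$ to travel empty, where $0<\theta^k\le1$. We write $c^k_e$ for the loaded cost of lane $e$, and $\bar c$ for the largest such cost over all carriers and all $e\in L$. The monetary unit is chosen so that $\theta^kc^k_{uv}\le1$.

An instance is **planar** if $V\subset\mathbb R^2$ has diameter at most 1 and $\theta^kc^k_{uv}\le|u-v|$ for all $k,u,v$. Lanes may cross freely. If costs are proportional to Euclidean distance, with carrier-specific rates, the monetary unit can be taken to be the most expensive empty trip across the region.

For $x\in\mathbb R^L$, let

$$\partial x=\sum_{e\in L}x_e\left(\delta_{d(e)}-\delta_{o(e)}\right)\in\mathbb R^V$$

be the resulting surplus of trucks, where $\delta_u$ is the unit vector at $u$. Let $b_k$ be the surplus created by the private lanes of carrier $k$, and let $C_k$ be their loaded cost. By minimum-cost flow duality and integrality, the cost to carrier $k$ of covering its private lanes and the set $x\in\{0,1\}^L$ is

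$$f_k(x)=C_k+\sum_e c^k_ex_e+\max\left\{\langle\phi,\,b_k+\partial x\rangle:\ \phi(u)-\phi(v)\le\theta^kc^k_{uv}\ \ \forall u,v\right\}.\tag{1}$$

This formula defines a convex function on $\mathbb R^L$.

A *share allocation* is an array $y=(y^k_e)\ge0$ with $\sum_ky^k_e=1$ for each $e$. It is an *assignment* if it is integral. The Multi-Carrier Lane Covering Problem (MCLCP) minimizes $\sum_kf_k(y^k)$ over assignments. Let $z^*$ be its value, and let $z_{LP}\le z^*$ be the minimum of the same function over share allocations.

**Theorem 1.** *Fix $\theta\in(0,1]$. Consider planar instances with two carriers that both have $c^k_{uv}=|u-v|$ and $\theta^k=\theta$. There is $\kappa>0$ such that it is NP-hard to find an assignment of cost at most $z^*+\kappa\sqrt n$. Unless NP = RP, no randomized polynomial-time algorithm achieves this bound in expectation.*

**Proof** See the appendix. □

## 5. Carrier Collaboration

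The carriers start from an arbitrary assignment $m^0$. A share allocation $m$ is carried out by giving lane $e$ to carrier $k$ with probability $m^k_e$, independently across lanes. Let $X^k\in\{0,1\}^L$ be the set that carrier $k$ receives, and put

$$G_k(m)=\mathbb E f_k(X^k),\qquad G(m)=\sum_kG_k(m).$$

Every realization is an assignment, so $G(m)\ge z^*$. The *possible savings* are $S=G(m^0)-z^*$. The *net cost* of carrier $k$ is $G_k$ plus the payments it makes, less the payments it receives.

### 5.1. The Need for a Subsidy

A *voluntary $q$-lane process* is a sequence of share allocations, starting at $m^0$ and accompanied by arbitrary payments, with two properties:

- consecutive allocations differ on at most $q$ lanes;
- at no stage does a carrier's net cost exceed its initial cost.

Its *subsidy* is the largest net amount that the carriers together have received, or are owed, from outside at any stage. The process may use full information.

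**Theorem 2.** *Fix $\theta\in(0,1]$. There is $\kappa>0$ with the following property. For every integer $q\ge1$ and every positive multiple $n$ of $144q$, there are a planar instance with $n$ exchangeable lanes and two carriers, both with $c^k_{uv}=|u-v|$ and $\theta^k=\theta$, and an initial assignment such that:*

*(a) the possible savings are at least $\kappa n/\sqrt q$;*

*(b) no voluntary $q$-lane process with subsidy less than $\kappa\sqrt q$ ever reaches an expected cost below $G(m^0)$.*

**Proof** See the appendix. □

For $\varepsilon\le\kappa/7$, take $q=\lfloor(\kappa/7\varepsilon)^2\rfloor$. Then $S\ge7\varepsilon n$ and $\kappa\sqrt q\ge\kappa^2/(14\varepsilon)$. Reaching expected cost $z^*+6\varepsilon n$ therefore requires a subsidy of $\Omega(1/\varepsilon)$ or steps involving $\Omega(1/\varepsilon^2)$ lanes.

### 5.2. Marginal Costs and Spreads

Fix a share allocation $m$ and a carrier, whose index we omit for now. For each $x\in\{0,1\}^L$, choose a maximizer $\phi_x$ in (1) and set

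$$p_e(x)=c_e+\phi_x(d(e))-\phi_x(o(e)).$$

Then $|p_e(x)-c_e|\le\theta c_e\le 1$, and

$$f(y)\ge f(x)+\langle p(x),y-x\rangle\qquad\text{for all }y\in\mathbb R^L.\tag{2}$$

Let $X^{e,i}$ be $X$ with coordinate $e$ set to $i\in\{0,1\}$. Define

$$\Delta_e=\mathbb E\left[f(X^{e,1})-f(X^{e,0})\right],\qquad p^i_e=\mathbb E\,p_e(X^{e,i}),\qquad w_e=p^1_e-p^0_e .$$

The carrier's expected cost is affine in $m_e$ with slope $\Delta_e$, so $\Delta_e$ is its *marginal cost* for lane $e$. By (2), $p^0_e\le\Delta_e\le p^1_e$. It follows that $0\le\Delta_e\le2\bar c$ and $0\le w_e\le2$.

We call $w_e$ the *spread* of the lane. It measures how much the lane's dual price rises when the carrier acquires the lane. Large spreads are what allow single-lane trading to stop early. The next lemma shows that they cannot persist on many lanes whose ownership is uncertain.

Fix $\varepsilon\in(0,1]$. Let $\hat w_e=w_e$ if $w_e>\varepsilon$, and $\hat w_e=0$ otherwise. Put

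$$\Lambda=\begin{cases}16\ln(12/\varepsilon)&\text{for planar instances,}\\ N/2&\text{for general instances.}\end{cases}$$

**Lemma 1.** *For every carrier and every share allocation, $\sum_e m_e(1-m_e)\hat w_e^2\le\Lambda$.*

**Proof** Call the sum $Q$, and let $\xi_e=\hat w_e(X_e-m_e)$. These variables are independent and have mean zero. They satisfy

$$\sum_e\mathbb E\xi_e^2=Q,\qquad \sum_e\mathbb E|\xi_e|=2\sum_em_e(1-m_e)\hat w_e\le 2Q/\varepsilon .$$

Conditioning on $X_e$ gives $\mathbb E[(X_e-m_e)p_e(X)]=m_e(1-m_e)w_e$. Hence

$$Q=\mathbb E\sum_e\xi_ep_e(X)=\mathbb E\langle\phi_X,\partial\xi\rangle.\tag{3}$$

*General instances.* The entries of $\partial\xi$ sum to zero, so we may shift $\phi_X$ to have $|\phi_X|\le1/2$. Since $\mathbb E\|\partial\xi\|_2^2\le2Q$, equation (3) and the Cauchy–Schwarz inequality give $Q\le\frac12\sqrt{2NQ}$. Thus $Q\le N/2$.

*Planar instances.* Translate $V$ into $[0,1]^2$. Any feasible $\phi$ is 1-Lipschitz on $V$. Extend it to the square, and then by reflection to a 1-Lipschitz function on $\mathbb R^2$ with period 2 in each coordinate. Write $\phi(u)=\sum_{\omega\in\mathbb Z^2}a_\omega\exp(i\pi\omega\cdot u)$. Parseval's identity for $\nabla\phi$ gives $\sum_\omega\pi^2|\omega|^2|a_\omega|^2\le1$.

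Let $\sigma=\varepsilon/12$. Convolving $\phi$ with a centered Gaussian of covariance $\sigma^2I$ changes its values by at most $\sqrt2\sigma$ and multiplies $a_\omega$ by $\exp(-\pi^2\sigma^2|\omega|^2/2)$. Put

$$\Xi_\omega=\sum_e\xi_e\big(\exp(i\pi\omega\cdot d(e))-\exp(i\pi\omega\cdot o(e))\big).$$

Then $\Xi_0=0$ and $\mathbb E|\Xi_\omega|^2\le4Q$. By the Cauchy–Schwarz inequality, every feasible $\phi$ satisfies

$$\langle\phi,\partial\xi\rangle\le2\sqrt2\,\sigma\sum_e|\xi_e|+\Bigg(\sum_{\omega\ne0}\frac{\exp(-\pi^2\sigma^2|\omega|^2)}{\pi^2|\omega|^2}\,|\Xi_\omega|^2\Bigg)^{1/2}.\tag{4}$$

There are $8t$ frequencies with $\|\omega\|_\infty=t$. Comparison with an integral, together with $\sigma\le1/12$, gives

$$\sum_{\omega\ne0}\frac{\exp(-\pi^2\sigma^2|\omega|^2)}{\pi^2|\omega|^2}\le\frac8{\pi^2}\sum_{t\ge1}\frac{\exp(-\pi^2\sigma^2t^2)}t\le\frac8{\pi^2}\Big(1+\ln\frac1{\pi\sigma}+\frac15\Big)\le\ln\frac1\sigma .$$

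The right side of (4) does not depend on $\phi$, so (4) applies to the random potential $\phi_X$. Taking expectations and using (3) and Jensen's inequality,

$$Q\le\frac{4\sqrt2}{12}\,Q+2\sqrt{Q\ln(12/\varepsilon)} .$$

As $4\sqrt2/12<1/2$, it follows that $Q\le16\ln(12/\varepsilon)$. □

We now restore the carrier indices and define

$$Q_e=\sum_km^k_e(1-m^k_e)(\hat w^k_e)^2,\qquad U^l_e=\sum_{k\ne l}m^k_e\,(\hat w^k_e+\hat w^l_e).$$

Lemma 1 gives $\sum_eQ_e\le K\Lambda$. The quantity $U^l_e$ bounds the part of the benefit of giving lane $e$ to carrier $l$ that marginal costs fail to reveal, up to $2\varepsilon$.

**Lemma 2.** *We have $U^l_e\le4$ and $m^l_e(U^l_e)^2\le2Q_e$. Moreover, every share allocation $y$ satisfies*

$$G(m)-\sum_kf_k(y^k)\le2\varepsilon n+\sum_e\sum_l y^l_e\Big(\sum_km^k_e\Delta^k_e-\Delta^l_e+U^l_e\Big).\tag{5}$$

**Proof** The first bound follows from $\hat w\le2$. For the second, use the Cauchy–Schwarz inequality and the fact that $m^l_e\le1-m^k_e$ for $k\ne l$:

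$$m^l_e(U^l_e)^2\le2\sum_{k\ne l}m^l_em^k_e\left((\hat w^k_e)^2+(\hat w^l_e)^2\right)\le2Q_e .$$

For a single carrier, conditioning on $X_e$ gives

$$\begin{aligned}\mathbb E\left[p_e(X)(X_e-y_e)\right]&=m_e(1-y_e)p^1_e-(1-m_e)y_ep^0_e\\&\le\Delta_e(m_e-y_e)+w_e\big(m_e(1-y_e)+(1-m_e)y_e\big).\end{aligned}$$

By (2), the sum of these quantities over all lanes and carriers is at least the left side of (5). For a fixed lane, the spread terms sum to

$$\sum_ly^l_e\sum_{k\ne l}m^k_e(w^k_e+w^l_e)\le2\varepsilon+\sum_ly^l_eU^l_e,$$

because $w\le\hat w+\varepsilon$. This proves (5). □

### 5.3. Lane Exchange Mechanisms

#### 5.3.1. With Subsidy - With Side Payments

By Lemma 2, the hidden benefit $U^l_e$ can be large only if $Q_e$ is large or carrier $l$ holds a small share of $e$. The first case is limited by Lemma 1. The mechanism deals with the second by paying carriers to hold small shares. Set

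$$T=\Big\lfloor\frac{4\varepsilon n}{K\Lambda}\Big\rfloor,\qquad J=\Big\lceil\frac4\varepsilon\Big\rceil,\qquad g(i)=\begin{cases}4/i&1\le i\le J,\\0&i>J.\end{cases}$$

**BONUS:**

**Step 1:** Divide each exchangeable lane into $T$ tickets and give them to its initial owner. A carrier holding $t^k_e$ tickets of lane $e$ has share $m^k_e=t^k_e/T$ and is owed a bonus of $\frac1T\sum_{i=1}^{t^k_e}g(i)$.

**Step 2:** Choose any lane $e$ and carriers $j\ne l$ with $t^j_e\ge1$ and

$$\Delta^j_e-g(t^j_e)>\Delta^l_e-g(t^l_e+1)+\varepsilon.\tag{6}$$

Carrier $j$ passes one ticket to carrier $l$, with any side payment strictly between $(\Delta^l_e-g(t^l_e+1))/T$ and $(\Delta^j_e-g(t^j_e))/T$. Repeat this step as long as possible.

**Step 3:** Pay the bonuses on the final holdings. Draw one ticket of each lane, uniformly and independently, and assign the lane to its holder.

Each trade lowers the net costs of both parties and affects nobody else.

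**Theorem 3.** *Let $\varepsilon\in(0,1]$ and $n\ge2K^2\Lambda/\varepsilon^2$, and put*

$$\beta=\frac{2K^2\Lambda}{\varepsilon}\Big(1+\ln\frac5\varepsilon\Big).$$

*For every initial assignment and every order of trades:*

*(a) BONUS is a voluntary 1-lane process with subsidy at most $\beta$;*

*(b) it stops after at most $4n(S+\beta)/(K\Lambda)$ trades;*

*(c) its final allocation satisfies $G(m)\le z_{LP}+6\varepsilon n\le z^*+6\varepsilon n$.*

*For planar instances, $\beta=O(K^2\varepsilon^{-1}\log^2(2/\varepsilon))$.*

**Proof** The assumption on $n$ gives $4\varepsilon n/(K\Lambda)\ge1$, so $T\ge2\varepsilon n/(K\Lambda)$. Therefore

$$\frac{4Kn}T\le\frac{2K^2\Lambda}\varepsilon\le\varepsilon n,\qquad\frac{TK\Lambda}4\le\varepsilon n.\tag{7}$$

(a) Net costs never rise. Each of the $Kn$ bonuses is at most $4(1+\ln J)/T$, and $J\le5/\varepsilon$. By (7), their total is at most $\beta$.

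(b) The expected total cost less the total bonus starts at or below $z^*+S$ and never falls below $z^*-\beta$. Each trade lowers it by more than $\varepsilon/T$. The number of trades is thus at most $T(S+\beta)/\varepsilon$.

(c) Consider the final allocation. Fix a lane $e$ and a carrier $l$, and write $t=t^l_e$ and $U=U^l_e$. Every carrier $k$ that holds a ticket of $e$ satisfies

$$\Delta^k_e-\Delta^l_e\le\varepsilon+g(t^k_e)-g(t+1).$$

For $k\ne l$ this holds because (6) fails. For $k=l$ it holds because $g$ is nonincreasing. Average these inequalities with weights $t^k_e/T$. Since $i\,g(i)\le4$, we obtain

$$\sum_km^k_e\Delta^k_e-\Delta^l_e\le\varepsilon+\frac{4K}T-g(t+1).\tag{8}$$

We claim that

$$U-g(t+1)\le\varepsilon+\frac{TQ_e}4.\tag{9}$$

If $t=0$, then $U\le4=g(1)$. If $t\ge1$, the choice of $J$ gives

$$g(t+1)\ge\frac4{t+1}-\varepsilon\ge\frac2t-\varepsilon .$$

The inequality of arithmetic and geometric means and Lemma 2 give

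$$U\le\frac2t+\frac{tU^2}8=\frac2t+\frac{Tm^l_eU^2}8\le\frac2t+\frac{TQ_e}4 .$$

This proves (9).

Insert (8) and (9) into (5), with $y$ attaining $z_{LP}$. Using $\sum_eQ_e\le K\Lambda$ and then (7),

$$G(m)-z_{LP}\le4\varepsilon n+\frac{4Kn}T+\frac{TK\Lambda}4\le6\varepsilon n.\qquad\square$$

If there is no sponsor, membership dues of $\beta/K$ per carrier cover the bonuses. A carrier's expected loss from joining is then at most $\beta/K$.

**Corollary 1.** *Consider a planar instance with $n\ge2$ and $n\ge16K^2\ln n$. With $\varepsilon=4K\sqrt{(\ln n)/n}$, every run of BONUS ends with expected cost at most $z_{LP}+24K\sqrt{n\ln n}$. The subsidy is $O(K\sqrt n\,\log^{3/2}n)$.*

**Proof** The assumptions give $\varepsilon\le1$ and $\ln n>3$. Hence $12/\varepsilon\le\sqrt n$, so $\Lambda\le8\ln n$ and $2K^2\Lambda/\varepsilon^2\le n$. Apply Theorem 3. □

In the plane, the fraction of the possible savings realized therefore tends to 1 whenever $S/(K\sqrt{n\ln n})\to\infty$. For fixed $K$, the loss is within a factor $O(\sqrt{\log n})$ of the limit that Theorem 1 places on a central planner.

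**Computational Efficiency.** The marginal cost $\Delta^k_e$ is the mean of a random variable confined to an interval of length 2. Carrier $k$ can sample this variable by solving two minimum-cost flow problems on its own data. By Hoeffding's inequality, $O(\varepsilon^{-2}\log(2/\delta))$ samples estimate $\Delta^k_e$ within $\varepsilon/8$ with probability at least $1-\delta$.

Suppose that the carriers use such estimates in (6), with threshold $3\varepsilon/4$. If all estimates are accurate, each trade has a true combined gain above $\varepsilon/(2T)$, and the midpoint side payment benefits both parties. At termination, (6) fails for the true values. Theorem 3 then holds with twice as many trades. Since $S\le2\bar cn$, the total work is polynomial in the input size, $\bar c$, $1/\varepsilon$, and $\log(1/\delta)$.

#### 5.3.2. No Subsidy - With Side Payments

The subsidy can be replaced by a commitment made before trading starts. Tickets are then unnecessary, and the carriers trade whole lanes. Set

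$$r=\frac{K^2\Lambda}{2\varepsilon^2},\qquad\rho=\frac r{Kn},\qquad\Gamma=5\varepsilon n+2\bar cr .$$

**RAFFLE:**

**Step 1:** The carriers agree that, after trading, each exchangeable lane will independently be withdrawn with probability $r/n$ and given to a uniformly random carrier. Thus the owner of a lane has share $1-(K-1)\rho$, and each other carrier has share $\rho$.

**Step 2:** While some lane $e$ with owner $j$ has $\Delta^j_e>\Delta^l_e+\varepsilon$ for some carrier $l$, transfer the lane to $l$ with a side payment that benefits both.

**Step 3:** Hold the raffle.

The expected number of withdrawn lanes is $r$. For planar instances it depends only on $K$ and $\varepsilon$.

**Theorem 4.** *Let $\varepsilon\in(0,1]$ and $n\ge2r$. Suppose that a share allocation $m$ has all entries at least $\rho$ and satisfies*

$$\Delta^j_e\le\Delta^l_e+\varepsilon\qquad\text{for all }e,j,l\text{ with }m^j_e>\rho.\tag{10}$$

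*Then $G(m)\le z_{LP}+\Gamma$. Every run of RAFFLE reaches such an allocation within $2(S+2\bar cr)/\varepsilon$ transfers, and raises no carrier's net cost by more than $2\bar cr/K$.*

**Proof** Marginal costs lie in $[0,2\bar c]$, so (10) gives

$$\sum_km^k_e\Delta^k_e-\Delta^l_e\le\varepsilon+2\bar cK\rho .$$

By Lemma 2,

$$U^l_e\le\varepsilon+\frac{(U^l_e)^2}{4\varepsilon}\le\varepsilon+\frac{Q_e}{2\rho\varepsilon}.$$

Now (5) yields $G(m)-z_{LP}\le4\varepsilon n+2\bar cr+K\Lambda/(2\rho\varepsilon)=\Gamma$.

Step 1 gives a carrier new shares totaling at most $\rho n$, so it raises that carrier's expected cost by at most $2\bar cr/K$. Each later transfer raises no net cost and lowers $G$ by more than $(1-K\rho)\varepsilon\ge\varepsilon/2$. At termination, (10) holds. □

#### 5.3.3. No Subsidy - No Side Payments

Two carriers A and B can also do without money. Keep the raffle, and let the shares be any numbers in $[\rho,1-\rho]$. Call an allocation *barter-stable* if no change to the shares of at most two lanes, within these bounds, strictly lowers both $G_A$ and $G_B$.

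Such an allocation exists and can be chosen to leave neither carrier worse off than after Step 1 of RAFFLE. To see this, minimize $G$ over the compact set of allocations that leave neither worse off. The next result describes all barter-stable allocations. We do not bound the number of barters needed to reach one.

**Theorem 5.** *Let $K=2$, $\varepsilon\in(0,1]$, and $n\ge2r$, and let $m$ be barter-stable. Then no assignment, and no lottery over assignments, lowers the expected costs of both carriers by more than $\Gamma$. If the carriers have identical cost structures and no private lanes, then $G(m)\le z^*+2\Gamma$.*

**Proof** Consider the cone in $\mathbb R^2$ generated by the vectors $(-\Delta^A_e,\Delta^B_e)$ with $m^A_e>\rho$ and the vectors $(\Delta^A_e,-\Delta^B_e)$ with $m^B_e>\rho$. Each of its points is a nonnegative combination of at most two generators. If one had both coordinates negative, a small change in at most two lanes would lower both costs.

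The cone therefore misses the open negative quadrant. By separation, there are weights $\alpha_A,\alpha_B\ge0$, the larger equal to 1, such that $\alpha_j\Delta^j_e\le\alpha_l\Delta^l_e$ whenever $m^j_e>\rho$.

Multiply the costs of each carrier $k$ by $\alpha_k$. This preserves the normalization and planarity, does not increase $\bar c$, and makes (10) hold. By Theorem 4, every share allocation $y$ satisfies

$$\sum_k\alpha_k\big(G_k(m)-f_k(y^k)\big)\le\Gamma .$$

Since $\alpha_A+\alpha_B\ge1$, no $y$ has $f_k(y^k)<G_k(m)-\Gamma$ for both carriers. By convexity, a lottery with mean $y$ costs carrier $k$ at least $f_k(y^k)$. This proves the first claim.

In the second case, the common cost function $f$ is positively homogeneous, subadditive, and monotone on lane sets. Hence $z^*=f(\mathbf 1)$ and $G_A,G_B\le z^*$. Suppose that $G>z^*+2\Gamma$. Then both $G_k-\Gamma$ are positive, and

$$y^k=\frac{G_k-\Gamma}{G-2\Gamma}\,\mathbf 1$$

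is a share allocation with $f(y^k)<G_k-\Gamma$ for both carriers. This is a contradiction. □

## Appendix. Lower Bound Proofs

Both proofs use two carriers, A and B, with Euclidean costs and a common coefficient $\theta$. Each exchangeable lane comes in $M$ parallel copies, and $x_e\in\{0,\dots,M\}$ counts the copies of $e$ assigned to A.

For a vector $v$ with sum zero, let $W(v)$ be the maximum of $\langle\phi,v\rangle$ over 1-Lipschitz functions $\phi$. Every integer vector with sum zero is the surplus of some set of lanes. Given two such vectors $a$ and $b$, give A private lanes with surplus $a$, and give B private lanes with surplus $b-M\,\partial\mathbf 1$. The total loaded cost does not depend on $x$, so the total cost is a constant plus $\theta\Phi(x)$, where

$$\Phi(x)=W(a+\partial x)+W(b-\partial x).$$

**Sites.** A *site* is either a single location, called a *terminal*, or the four corners NW, NE, SE, SW of an axis-parallel square of side $s$. Sites are centered at distinct points of a square grid with spacing $4s$. If there are $P$ sites, we take $s=1/(6\lceil\sqrt P\rceil)$, so that they fit in a region of diameter at most 1.

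On each square, $a$ equals $M$ at the west corners and $-M$ at the east corners. The vector $b$ equals $M$ at the north corners and $-M$ at the south corners. At terminals $b=-a$, and the values of $a$ over all terminals sum to zero.

**Switches.** The squares are paired into *switches*. Each switch has:

- two *internal* lanes, running from the NE and SW corners of its first square to the corresponding corners of its second;
- two *entry* lanes, ending at the NW and SE corners of its first square;
- two *exit* lanes, starting at the NW and SE corners of its second square.

No other exchangeable lane touches its corners. Each non-internal lane starts at a terminal or as an exit lane, and ends at a terminal or as an entry lane. It may leave and enter the same switch.

For a switch $v$, let $D_v(x)$ be the difference between the largest and smallest values of $x$ on its lanes. Put

$$D(x)=\sum_{\text{switches }v}D_v(x)+\sum_{\text{terminals }u}|(a+\partial x)(u)| .$$

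Let $\Phi_0$ be $8Ms$ times the number of switches.

**Lemma 3.** *For every $x$, $\Phi(x)\ge\Phi_0+sD(x)/5$. If $D(x)=0$, then $\Phi(x)=\Phi_0$.*

**Proof** Let $\phi_A$ be $s/2$ at west corners and $-s/2$ at east corners. Let $\phi_B$ be $s/2$ at north corners and $-s/2$ at south corners. Both vanish at terminals.

The difference $\phi_A-\phi_B$ is zero at terminals and at NW and SE corners. It also takes equal values at the two ends of an internal lane. Thus $\langle\phi_A-\phi_B,\partial x\rangle=0$, and

$$\langle\phi_A,a+\partial x\rangle+\langle\phi_B,b-\partial x\rangle=\Phi_0.\tag{11}$$

On each horizontal side and each terminal, add $\pm s/5$ to $\phi_A$, choosing the sign of the total of $a+\partial x$ there. On each vertical side, modify $\phi_B$ in the same way using $b-\partial x$.

The modified functions are 1-Lipschitz. Adjacent corners differ by at most $s$, and opposite corners by at most $7s/5<\sqrt2s$. Values at different sites differ by at most $7s/5$, while the sites are at least $3s$ apart.

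On every side of a square, one lane starts and one lane ends. The vector $a$ sums to zero on horizontal sides, and $b$ sums to zero on vertical sides. A side met by lanes $e$ and $e'$ therefore adds $\frac s5|x_e-x_{e'}|$ to the left side of (11). The eight sides of a switch pair each internal lane with each entry and exit lane, so together they add at least $sD_v(x)/5$. A terminal $u$ adds $\frac s5|(a+\partial x)(u)|$. This proves the inequality.

If $D(x)=0$, both surpluses vanish at terminals. Moreover, $a+\partial x$ is balanced on each horizontal side and nonnegative at its west end, and $b-\partial x$ is balanced on each vertical side and nonnegative at its north end. Repositioning along these sides costs exactly the left side of (11). □

**Proof of Theorem 1.** Consider 3-CNF formulas in which each clause has three distinct variables and each variable occurs in five clauses. Feige (1998) shows that, for some $\gamma>0$, it is NP-hard to distinguish satisfiable formulas of this kind from those in which every truth assignment violates at least a fraction $\gamma$ of the clauses.

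Take such a formula with $\ell$ clauses. Following a standard reduction, replace each clause $\lambda_1\vee\lambda_2\vee\lambda_3$ by the three constraints

$$(\neg\lambda_1,u_1,u_2),\qquad(\lambda_2,u_2,u_3),\qquad(\neg\lambda_3,u_3,u_4).$$

Here $u_1,\dots,u_4$ are new variables, and each constraint requires exactly one true literal. The new variables can be set to satisfy all three constraints if and only if the clause is true. Every variable now has at most five occurrences.

Let $M=1$, and create a switch for each occurrence. Join the switches of each variable in a directed cycle, using one entry lane and one exit lane of each.

For each constraint $C$, create terminals $u_C$ and $u'_C$. For a positive occurrence in $C$, the remaining exit lane goes to $u_C$ and the remaining entry lane comes from $u'_C$. For a negative occurrence, interchange the two terminals. If $C$ has $\nu$ negative literals, set $a(u_C)=\nu-1$ and $a(u'_C)=1-\nu$.

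The instance has $9\ell$ switches, $24\ell$ sites, $n=45\ell$ exchangeable lanes, and $O(n)$ private lanes. In particular, $s\ge1/(6\sqrt n)$.

If all switches of a variable have $D_v(x)=0$, then their lanes share one value, which we take as the value of the variable. Set the other variables arbitrarily. If this agreement holds for all three variables of $C$, then

$$(a+\partial x)(u_C)=-(a+\partial x)(u'_C)=(\text{number of true literals in }C)-1 .$$

It follows that a satisfiable formula has an $x$ with $D(x)=0$, so that $\min\Phi=\Phi_0$. It also follows that any $x$ yields a truth assignment violating at most $5D(x)$ constraints, and hence at most $5D(x)$ clauses.

Let $\kappa=\theta\gamma/20000$. Suppose that the formula is satisfiable and that $x$ costs at most $z^*+2\kappa\sqrt n$. By Lemma 3,

$$5D(x)\le\frac{50\kappa\sqrt n}{\theta s}\le\frac{300\kappa n}\theta=\frac{13500\,\kappa\ell}\theta<\gamma\ell .$$

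Such an $x$ distinguishes the two kinds of formulas. A randomized algorithm with expected cost at most $z^*+\kappa\sqrt n$ finds one with probability at least $1/2$, by Markov's inequality. □

**Proof of Theorem 2.** There is $h\in(0,1]$ such that, for every number of vertices at least 5, some 4-regular graph has the following property: each set $Y$ of at most half the vertices has at least $h|Y|$ edges leaving it. For large orders this follows from Bollobás (1988). For the finitely many others, take connected graphs and decrease $h$.

Take such a graph on $36q$ vertices and orient it along an Euler tour. Replace each vertex by a switch, and each arc by a lane that exits one switch and enters the next. There are no terminals. This gives $144q$ lanes, and we take $M=n/(144q)$ copies of each. Initially B holds them all, so $x=0$. There are $72q$ sites, so $s\ge1/(60\sqrt q)$.

*Small reassignments are costly.* Write $|x|=\sum_ex_e$, and suppose that $|x|\le9q$. Let $z_v$ be the largest value of $x$ on the lanes of switch $v$. At most half of the switches have $z_v>0$. Adjacent switches share a lane, so $|z_u-z_v|\le D_u(x)+D_v(x)$. Applying the expansion property to the level sets of $z$ gives

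$$4D(x)\ge\sum_{\text{edges }uv}|z_u-z_v|\ge h\sum_vz_v\ge\frac{h|x|}6 .$$

Put $\eta=sh/720$. By Lemma 3, $\Phi(x)\ge\Phi_0+6\eta|x|$ for these $x$. For all $x$ we have $\Phi(x)\ge\Phi_0$.

Now modify the instance. In each switch, move the origin of the NE internal lane by $(-\eta,-\eta)$ to a new location. Keep $a$ and $b$ unchanged, with value zero at the new locations, and adjust B's private lanes accordingly. Let $\Phi'$ be the new cost function.

The triangle inequality gives $|\Phi'(x)-\Phi(x)|\le2\sqrt2\,\eta|x|\le3\eta|x|$. Therefore $\Phi'(0)=\Phi_0$, and

$$\Phi'(x)-\Phi_0\ge\begin{cases}3\eta|x|&\text{if }|x|\le9q,\\-3\eta|x|&\text{always.}\end{cases}\tag{12}$$

*The full reassignment is profitable.* Let $x=M\mathbf 1$, and consider the first square of a switch. Carrier A has a surplus of $2M$ at NW, and deficits of $M$ at NE and at the new location. Carrier B has surpluses of $M$ at NE and at the new location, and a deficit of $2M$ at SE.

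The new location is at distance $\sqrt{(s-\eta)^2+\eta^2}\le s-\eta/2$ from both NW and SE. The repositioning distance on this square is thus at most $4Ms-M\eta$. On the second square it is still $4Ms$. Hence

$$S\ge36q\cdot\theta M\eta=\theta\eta n/4.\tag{13}$$

*Shares do not avoid the loss.* For a share allocation $m$, let $\mu=\mathbb E|x|$ be the expected number of lanes assigned to A. Since $|x|$ is a sum of independent indicators, $\mathbb E|x|^2\le\mu(\mu+1)$. If $\mu\le2q$, then (12) gives

$$\frac{G(m)-G(m^0)}\theta\ge3\eta\mu-6\eta\,\mathbb E\big[|x|\,\mathbf 1_{|x|>9q}\big]\ge3\eta\mu-6\eta\,\frac{\mu(\mu+1)}{9q}\ge\eta\mu .$$

A process that lowers the expected cost below $G(m^0)$ must therefore reach $\mu>2q$. It starts at $\mu=0$, and each step changes $\mu$ by at most $q$. It thus passes through a stage with $q\le\mu\le2q$, where the expected total cost exceeds $G(m^0)$ by at least $\theta\eta q$. No carrier's net cost exceeds its initial cost at that stage, so the subsidy is at least $\theta\eta q$.

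Finally, $\eta\ge h/(43200\sqrt q)$. Together with (13), this proves (a) and (b) with $\kappa=\theta h/172800$. □
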